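# Trading LU Decompositions for Linear Solves: The Optimal Exponent for Newton-Type Methods under Euclidean Kantorovich Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that a nonlinear system satisfies Kantorovich's conditions with constant $h\le 1/2$ in the Euclidean norm, on the ball whose radius is twice the first Newton step. Put $\kappa=\min\{1/\varepsilon,(1-2h)^{-1/2}\}$. We construct a method that reaches relative error $\varepsilon$ with two Jacobians, at most $k$ LU decompositions and $O(\kappa^{3/(4^k-1)}\log(1/\varepsilon))$ linear solves, matrix–vector products and function evaluations. In large dimension, the exponent is optimal for every $k$ among deterministic methods that first factor the initial Jacobian and use Jacobians only through products and through solves with their linear combinations. For $h=1/2$, the exponents $1,\frac15,\frac1{21},\dots$ replace the exponents $1,\frac12,\frac13,\dots$ of the frozen-Jacobian method. A variant needs only $O(\log\log(1/\varepsilon))$ such operations on the whole class, where Newton's method can need $\log_2(1/\varepsilon)$ iterations.

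**Keywords:** nonlinear systems; Newton–Kantorovich theorem; LU decomposition; computational efficiency; lower bounds

**MSC:** 65H10; 65Y20

## 1. Introduction

Let $\alpha$ be a zero of $F:D\subset\mathbb R^m\to\mathbb R^m$. For a dense system, each step of Newton's method (NM),
$$x^{(j+1)}=x^{(j)}-F'(x^{(j)})^{-1}F(x^{(j)}),\tag{1}$$
spends about $m^3/3$ multiplications on an LU decomposition and only $m^2$ on the solve. Shamanskii's method (SM) [1] therefore keeps each factored Jacobian for several steps. Wang and Li [2], extending the fourth-order method CM4 of [3], proposed the method M6:
$$\begin{cases}y^{(j)}=x^{(j)}-F'(x^{(j)})^{-1}F(x^{(j)}),\\ z^{(j)}=y^{(j)}-B_jF(y^{(j)}),\\ x^{(j+1)}=z^{(j)}-B_jF(z^{(j)}),\end{cases}\tag{2}$$
where $B_j=(2I-F'(x^{(j)})^{-1}F'(y^{(j)}))F'(x^{(j)})^{-1}$. It obtains order six from one decomposition and five solves.

Such methods are usually ranked by order per unit cost [2,4], and general barriers for the order are now known [5,6]. The order, however, describes only the limit. It does not tell us how many solves guarantee a given accuracy when only $k$ decompositions can be afforded.

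We answer this question under Kantorovich's conditions [7]. All norms are Euclidean, except in Example 2. We assume that $A=F'(x^{(0)})$ is nonsingular and that
$$\eta=\|A^{-1}F(x^{(0)})\|>0,\qquad \|A^{-1}(F'(x)-F'(\tilde x))\|\le L\|x-\tilde x\|,\qquad L\eta\le h\le\tfrac12,\tag{3}$$
for all $x,\tilde x$ in the closed ball of radius $2\eta$ about $x^{(0)}$, which lies in $D$. This ball contains exactly one zero $\alpha$. We call $\|x-\alpha\|/(2\eta)$ the *relative error* of $x$.

The classical sharp bounds for NM and for frozen-Jacobian iterations [8,9] come from a scalar quadratic, and they deteriorate as $h\to1/2$. At $h=1/2$, the methods NM, CM4 and M6 can need of order $\log(1/\varepsilon)$ decompositions to reach relative error $\varepsilon$. With $k$ decompositions, SM can need of order $\varepsilon^{-1/k}$ solves.

Our aim is to show that much less work is enough, and to determine how much. An *operation* is an evaluation of $F$, a Jacobian–vector product, a decomposition or a solve. For $0<\varepsilon\le1/2$, put
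$$\Delta=\sqrt{1-2h},\qquad \kappa=\frac1{\max\{\varepsilon,\Delta\}},\qquad a_k=\frac{4^k-1}{3}.\tag{4}$$
Let $s_k$ be the least number of operations with which a Newton-type method using at most $k$ decompositions guarantees relative error $\varepsilon$ under (3), in every dimension. These deterministic black-box methods are defined in Section 3. We prove that
$$c\,\kappa^{1/a_k}\le s_k\le C\,\kappa^{1/a_k}\log(1/\varepsilon),\tag{5}$$
with absolute constants $c,C>0$. We also prove that $O(\log\log(1/\varepsilon))$ operations suffice uniformly for $h\le1/2$. To our knowledge, both results are new.

Several ingredients have precedents. Doubled Newton steps and related accelerations are used at singular roots, under structural assumptions that we do not make [10,11]. The search for a shift comparable to the step length comes from Monteiro and Svaiter [12], and a doubly logarithmic search appears in [13]. Our interval reduction resembles the envelope method of [14], and our last stage is a form of pseudo-transient continuation [15]. The lower bound uses Nemirovsky's resisting oracle [16] and the Schur–Nevanlinna algorithm [17]. Recent lower bounds for linear systems [18] and smooth contractions [19] concern other problem classes and do not count decompositions.

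Section 2 presents the method and its analysis. Section 3 proves the lower bound. Section 4 compares the method with earlier ones and shows that the choice of norm matters. Section 5 concludes.

## 2. The New Method and Analysis of Convergence

On the closed unit ball $\mathbb B$, define
$$P(u)=\frac1{2\eta}A^{-1}F(x^{(0)}+2\eta u).$$
Then $P(0)=-e/2$ for a unit vector $e$, $P'(0)=I$, and $P'$ has Lipschitz constant $2h\le1$. The point $e$ corresponds to the doubled Newton step $y=x^{(0)}-2A^{-1}F(x^{(0)})$. Let $u^*$ be the zero of $P$ in $\mathbb B$, and put
$$M=P'(e)=A^{-1}F'(y),\qquad r=-P(e),\qquad \delta=\|u^*-e\|.$$
Since $\|I-M\|\le1$, we have $\langle Mv,v\rangle\ge0$ for all $v$. Hence, for $\lambda>0$,
$$\|(\lambda I+M)^{-1}\|\le1/\lambda,\qquad \|(\lambda I+M)^{-1}M\|\le1.\tag{6}$$

We solve shifted systems $(\lambda I+M)v=b$ approximately by the iteration
$$v_0=0,\qquad v_{j+1}=v_j+Q^{-1}\big(b-(\lambda I+M)v_j\big),\tag{7}$$
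with one of the choices
$$\text{(a)}\ \ Q=(1+\lambda)I,\qquad\qquad \text{(b)}\ \ Q=\frac{\lambda+\sigma}{2\sigma}(\sigma I+M).$$
Choice (a) needs only the decomposition of $A$. With $\lambda=0$, two steps give $(2I-M)b$, which is the form of the correction in (2). Choice (b) also needs the decomposition of $\sigma A+F'(y)$, because $(\sigma I+M)^{-1}=(\sigma A+F'(y))^{-1}A$. In both cases, a step costs $O(1)$ operations.

Fix $k\ge1$ and set
$$\omega=\frac1{32\kappa},\qquad w=4+\Big\lfloor\frac{\log_2(1/\omega)}{a_k}\Big\rfloor,\qquad q=2^w.$$
To *test* $\lambda$, run $q$ steps of (7) with $b=r$, and compute
$$\tilde\psi=\max\{\|v_q\|,\omega\},\qquad \Omega(\lambda)=\Big[\tfrac12\min\{\tilde\psi,(\lambda\tilde\psi)^{1/2}\},\ 2\max\{\tilde\psi,(\lambda\tilde\psi)^{1/2}\}\Big].$$
We call $\lambda$ *large* if $\tilde\psi\le\lambda$, and *small* otherwise. The shift search method (SSM) has four steps.

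1. Factor $A$, and compute $y$, $F'(y)$ and $r$. Set $\Omega_0=[\omega,1/\omega]$.
2. For $i=1,2,\dots$, let $\sigma$ be the geometric mean of the endpoints of $\Omega_{i-1}$. If $i=1$, so that $\sigma=1$, use choice (a). Otherwise factor $\sigma A+F'(y)$ and use choice (b).
   - If $\sigma/q$ is large, set $\Omega_i=\Omega_{i-1}\cap\Omega(\sigma/q)$.
   - Otherwise, if $\sigma q$ is small, set $\Omega_i=\Omega_{i-1}\cap\Omega(\sigma q)$.
   - Otherwise, go to Step 3, keeping the current $\sigma$ and the current choice (a) or (b).
3. Let $\lambda'$ be the first large number among $2\sigma/q,\,4\sigma/q,\dots,\sigma q$. If $8\lambda'\le\varepsilon$, return $y$.
4. Set $\lambda=56\lambda'$ and $u=e$. Repeat $\lceil2^{12}\ln(1/\varepsilon)\rceil$ times:
$$u\leftarrow\operatorname{proj}_{\mathbb B}(u-\tilde v),\tag{8}$$
where $\tilde v$ results from $13\cdot56q$ steps of (7) with $b=P(u)$. Return $x^{(0)}+2\eta u$.

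The method rests on a geometric fact: the zero can approach the boundary of $\mathbb B$ only at the known point $e$, and only nontangentially.

**Lemma 1.** *We have $\Delta/2\le\delta\le(1-\|u^*\|^2)/\sqrt2$. For each $u\in\mathbb B$ there is a matrix $J$ with $P(u)=J(u-u^*)$ and*
$$\langle Jv,v\rangle\ge\frac\delta3\|v\|^2\ \text{ for all } v,\qquad \|J-M\|\le\frac{\delta+\|u-e\|}2.\tag{9}$$

**Proof.** Let $\rho=\|u^*\|$. Taylor's formula at $0$ gives $\|u^*-e/2\|\le h\rho^2$. Therefore
$$\delta^2=2\|u^*-e/2\|^2+\tfrac12-\rho^2\le\tfrac12(1-\rho^2)^2.$$
It also gives $\rho\le\frac12+h\rho^2$, that is, $\Delta\rho\le1-\rho$. Thus $\delta\ge1-\rho\ge\Delta/(1+\Delta)\ge\Delta/2$.

Let $J$ be the mean of $P'$ over the segment from $u^*$ to $u$. Since $\|I-P'(x)\|\le\|x\|$, we get
$$\|I-J\|\le\frac{1+\rho}2\le1-\frac{\delta}{2\sqrt2}\le1-\frac\delta3.$$
This proves the first inequality in (9). The second follows by averaging $\|P'(x)-M\|\le\|x-e\|$. ∎

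Next, one decomposition serves a whole range of shifts.

**Lemma 2.** *Let $q'\ge1$. Suppose that $\lambda\ge1/q'$ in case (a), or that $\sigma/q'\le\lambda\le\sigma q'$ in case (b). Then $\|v_n-v\|\le2^{-n/q'}\|v\|$, where $v=(\lambda I+M)^{-1}b$.*

**Proof.** We have $v-v_n=E^nv$ with $E=I-Q^{-1}(\lambda I+M)$. In the two cases, respectively,
$$E=\frac{I-M}{1+\lambda},\qquad E=\frac{\sigma-\lambda}{\sigma+\lambda}(\sigma I-M)(\sigma I+M)^{-1}.$$
Since $\|(\sigma I-M)x\|\le\|(\sigma I+M)x\|$ for all $x$, both satisfy $\|E\|\le q'/(q'+1)\le2^{-1/q'}$. ∎

The unknown distance $\delta$ can be estimated from $M$ and $r$ alone.

**Lemma 3.** *Let $\psi(\lambda)=\max\{\|(\lambda I+M)^{-1}r\|,\omega\}$. There is a unique $\lambda^*>0$ with $\psi(\lambda^*)=\lambda^*$. For every $\lambda>0$, it lies between $\psi(\lambda)$ and $\sqrt{\lambda\psi(\lambda)}$. Moreover,*
$$\delta/4\le\lambda^*\le\max\{\omega,3\delta/2\}.\tag{10}$$

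**Proof.** For fixed $x$, the quantity
$$\|(\lambda I+M)x\|^2=\lambda^2\|x\|^2+2\lambda\langle Mx,x\rangle+\|Mx\|^2$$
is nondecreasing in $\lambda$, and its quotient by $\lambda^2$ is nonincreasing. Compare two values $\lambda_1,\lambda_2$ with $x=(\lambda_1I+M)^{-1}(\lambda_2I+M)^{-1}r$. This shows that $\psi(\lambda)$ is nonincreasing and $\lambda\psi(\lambda)$ is nondecreasing. By continuity, $\lambda^*$ exists and is unique. If $\lambda\le\lambda^*$, then $\sqrt{\lambda\psi(\lambda)}\le\lambda^*\le\psi(\lambda)$. If $\lambda\ge\lambda^*$, both inequalities are reversed.

Put $z=u^*-e$ and $v=(\lambda^*I+M)^{-1}r$, so that $\|v\|\le\lambda^*$. Lemma 1 with $u=e$ gives $r=Jz$ and $\|J-M\|\le\delta/2$. From $J(z-v)=\lambda^*v+(M-J)v$ and (9), we obtain
$$\frac\delta3(\delta-\lambda^*)\le(\lambda^*)^2+\frac{\delta\lambda^*}2,$$
which forces $\delta\le4\lambda^*$. If $\lambda^*>\omega$, then (6) and $r=Mz+(J-M)z$ give $\lambda^*=\|v\|\le\delta+\delta^2/(2\lambda^*)$. Hence $\lambda^*\le3\delta/2$. ∎

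**Lemma 4.** *If $7\delta\le\lambda\le336\delta$, $u\in\mathbb B$ and $\|u-u^*\|\le\delta$, then the update (8) multiplies $\|u-u^*\|$ by at most $1-2^{-12}$.*

**Proof.** Let $z=u-u^*$ and $z^+=z-(\lambda I+M)^{-1}P(u)$. With $J$ from Lemma 1,
$$\lambda(z^+-z)+Jz^++(M-J)(z^+-z)=0,\qquad \|M-J\|\le3\delta/2.$$
Taking the inner product with $z^+$ and using Young's inequality, we get
$$\frac\lambda2\big(\|z^+\|^2-\|z\|^2+\|z^+-z\|^2\big)+\frac\delta3\|z^+\|^2\le\frac\lambda2\|z^+-z\|^2+\frac{9\delta^2}{8\lambda}\|z^+\|^2.$$
Since $9\delta^2/(8\lambda)\le\delta/6$, it follows that
$$\|z^+\|\le\Big(1+\frac{\delta}{3\lambda}\Big)^{-1/2}\|z\|\le(1-2^{-11})\|z\|.$$
By Lemma 2 with $q'=56q$, the inexact solve adds at most $2^{-13}\|z^+-z\|\le2^{-12}\|z\|$. Projection onto $\mathbb B$ does not increase the distance to $u^*$. ∎

**Theorem 1.** *Assume (3), and let $k\ge1$ and $0<\varepsilon\le1/2$. Then SSM returns a point with relative error at most $\varepsilon$. It evaluates $F'$ at two points and $F$ at $O(\log(1/\varepsilon))$ points. It computes at most $k$ decompositions and performs $O(\kappa^{1/a_k}\log(1/\varepsilon))$ operations. The implied constants are absolute.*

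**Proof.** By Lemma 2, each test gives $\psi(\lambda)$ within a factor of two. Lemma 3 then shows that $\lambda^*\in\Omega(\lambda)$. In particular, $\lambda^*\le2\lambda$ if $\lambda$ is large, and $\lambda^*\ge\lambda/2$ if $\lambda$ is small. Since $\omega\le\lambda^*\le2$, every $\Omega_i$ contains $\lambda^*$.

Let $\ell_i\ge0$ be the length of the interval $\log_2\Omega_i$. Suppose that round $i$ uses the small number $\lambda=\sigma q$, and put $x=\log_2(\tilde\psi/\lambda)$. In the coordinate $\log_2(\cdot/\lambda)$, the interval $\Omega(\lambda)$ is $[x/2-1,x+1]$, and the upper endpoint of $\Omega_{i-1}$ is $X=\ell_{i-1}/2-w$. Bounding a minimum by an average gives
$$\ell_i\le\min\{x+1,X\}-\frac x2+1\le\frac{X+3}2=\frac{\ell_{i-1}}4-\frac{w-3}2.$$
The case of a large $\sigma/q$ is symmetric. Since $\ell_0=2\log_2(1/\omega)$, induction yields
$$0\le\ell_i\le\frac2{4^i}\big(\log_2(1/\omega)-(w-3)a_i\big).\tag{11}$$
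The right side is negative for $i=k$. It is also negative for $i=k_0$, the least integer with $a_{k_0}>\log_2(1/\omega)$. Thus Step 2 ends in one of the first $\min\{k,k_0\}$ rounds, and at most $k$ matrices, including $A$, are factored.

In Step 3, $\lambda'$ is large and $\lambda'/2$ is small. Hence $\lambda'/4\le\lambda^*\le2\lambda'$. If $8\lambda'\le\varepsilon$, then $\delta\le\varepsilon$ by (10), so $y$ is accurate enough.

Otherwise $\lambda^*>\varepsilon/32$. In this case $\lambda^*=\omega$ is possible only if $\omega=\Delta/32\le\delta$. So (10) gives $\delta/4\le\lambda^*\le3\delta/2$, and hence $7\delta\le56\lambda'\le336\delta$. The initial error in Step 4 is $\delta<1$. By Lemma 4, the final error is at most $\varepsilon$.

There are $O(k_0+w)=O(\log(1/\varepsilon))$ tests and $O(\log(1/\varepsilon))$ updates. Each costs $O(q)$ operations, and $q\le512\,\kappa^{1/a_k}$. The tests use no new values of $F$. ∎

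**Theorem 2.** *Assume (3), and let $0<\varepsilon\le1/4$. Without knowledge of $L$ or $h$, relative error $\varepsilon$ can be reached with $O(\log\log(1/\varepsilon))$ operations, decompositions included. The functions $F$ and $F'$ are evaluated at only $\log_2\log_2(1/\varepsilon)+O(1)$ points. The implied constants are absolute.*

**Proof.** Condition (3) always holds with $h=1/2$. Run Steps 1–3 with this value and with
$$k=k_0=\tfrac12\log_2\log_2(1/\varepsilon)+O(1).$$
Then $q=16$, so these steps cost $O(k_0)$ operations. If they do not return $y$, a bounded number of updates (8) gives $\|u-u^*\|\le\delta/4$.

For such $u$, Lemma 1 gives $1-\|u\|\ge\delta/4$, and hence $\|P'(u)^{-1}\|\le4/\delta$. A Newton step $u\mapsto u^+$ therefore satisfies $\|u^+-u^*\|\le2\|u-u^*\|^2/\delta$. After $j$ Newton steps, the error is at most $2^{-2^j}\delta/2$. ∎

## 3. Computational Efficiency

A *Newton-type method* is a deterministic procedure that knows $m,x^{(0)},L,\eta,h,\varepsilon$ and has access to $F$ only through the following operations:

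- It may evaluate $F(x)$, $F'(x)v$ or $F'(x)^Tv$.
- It may factor a matrix $W=\beta_0I+\sum_j\beta_jF'(y_j)$, where the sum is finite. If $W$ is singular, it is told only this.
- It may compute $W^{-1}v$ or $W^{-T}v$ for a nonsingular $W$ factored earlier.

The first matrix factored is $F'(x^{(0)})$, and the factors are used only through solves. The real points, vectors and coefficients, and the output, may be arbitrary functions of the earlier answers. This class contains NM, SM, CM4, M6 and SSM.

**Theorem 3.** *Let $0<h\le1/2$ and $0<\varepsilon\le1/2$. Suppose that a Newton-type method in dimension $m\ge28ks$ performs at most $s$ operations, at most $k$ of them decompositions, where $k,s\ge1$. If it reaches relative error $\varepsilon$ for every quadratic $F$ satisfying (3), then $s\ge c\,\kappa^{1/a_k}$, where $c>0$ is absolute.*

We first describe the hard systems. Let $e$ be the first coordinate vector, and define
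$$x\circ v=\langle x,e\rangle v+\langle v,e\rangle x-\langle x,v\rangle e.$$
If $x',v'$ are the components orthogonal to $e$, then
$$\|x\circ v\|^2=\|x\|^2\|v\|^2-\|x'\|^2\|v'\|^2+\langle x',v'\rangle^2\le\|x\|^2\|v\|^2.$$
Thus, for every orthogonal matrix $U$, the system
$$F_{U,h}(x)=x-\tfrac12e-h\,U(x\circ x)\tag{12}$$
satisfies (3) with $x^{(0)}=0$, $A=I$, $\eta=1/2$ and $L=2h$.

Let $S$ be a Blaschke product of degree $d\ge1$ with real coefficients. The Herglotz representation of $(1+tS(t))/(1-tS(t))$ gives
$$\frac1{1-tS(t)}=\sum_{j=1}^{d+1}\frac{\mu_j}{1-z_jt},\qquad |z_j|=1,\quad\mu_j>0,\quad\sum_j\mu_j=1.$$
The nodes and weights are symmetric under conjugation. Using plane rotations and entries $\pm1$, and then changing the basis, we obtain an orthogonal matrix $U=U_S$ of size $d+1$ with
$$\langle(I-tU)^{-1}e,e\rangle=\frac1{1-tS(t)},\qquad |t|<1.\tag{13}$$
We pass to the right half-plane by setting
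$$\zeta=\frac{1-t}{1+t},\qquad Z(\zeta)=\frac{1-S(t)}{1+S(t)}.$$
We call such a function $Z$ *admissible of degree $d$*. It is positive for $\zeta>0$.

**Lemma 5.** *There is a continuous function $Z_*$ on $(0,1/100]$, with $8\zeta^3\le Z_*(\zeta)\le32\zeta^3$, that has the following property. If an orthogonal matrix $U$ satisfies (13) and $Z(\zeta)=Z_*(\zeta)$, then the zero of $F_{U,1/2}$ in $\mathbb B$ has first coordinate $t=(1-\zeta)/(1+\zeta)$.*

**Proof.** Write $t=1-\theta-\theta^2$ with $0<\theta\le0.02$, and put $p=1-2\theta$. Then $p^2/4=p-t+1/4$. The equation $S(t)=(2t-1)/(2t^2-p)$ is equivalent to
$$Z(\zeta)=Z_*(\zeta):=\frac{\theta^3(2+\theta)}{\theta^3(2+\theta)+2t-1}.$$
Since $1.9\le\theta/\zeta\le2$, the stated bounds on $Z_*$ hold. Suppose that the equation is satisfied, and put
$$x=\frac{pe+(t-p)(I-tU)^{-1}e}{2t}.$$
Here $1-tS(t)=(t-p)/(2t^2-p)$, so (13) gives $\langle x,e\rangle=t$. Multiplying $x$ by $I-tU$ gives
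$$x-\tfrac12e=U\big(tx-\tfrac p2e\big).$$
Equating the squared norms of the two sides, we get $(1-t^2)(\|x\|^2-p)=0$. Thus $\|x\|^2=p<1$ and $tx-\frac p2e=\frac12x\circ x$. Hence $F_{U,1/2}(x)=0$. ∎

The next lemma shows that a decomposition reveals only finitely many derivatives of $S$ at one point. Fix the method of Theorem 3, and put $n=6s$ and $N=2n+2$.

**Lemma 6.** *To each $S$ of degree at most $kN+1$ one can assign an orthogonal $U\in\mathbb R^{m\times m}$ satisfying (13), and to the $i$th decomposition in the run on $F_{U,h}$ a number $t_i\in(-1,1)$, with $t_1=0$, so that the following holds. Suppose that $S-\tilde S$ vanishes to order at least $N$ at $t_1,\dots,t_i$. Then the runs for $S$ and $\tilde S$ coincide until the next decomposition is requested, and they have the same $t_{i+1}$. If there is no such request, they have the same output.*

**Proof.** We first reduce the operations to *linear queries*. A linear query applies one of
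$$U,\qquad U^T,\qquad (I-t_jU)^{-1},\qquad (I-t_jU^T)^{-1}$$
to a vector, where $t_j$ has already been assigned. By (12), an evaluation or a product takes one query. Every matrix to be factored has the form
$$W=W_0-U(Ye^T-eY^T),\qquad W_0=\beta I-\beta'U,$$
where $\beta,\beta'$ and $Y$ are determined by the request.

Our $U$ will have both $1$ and $-1$ as eigenvalues of multiplicity at least three. If $|\beta|=|\beta'|$, then $W$ is therefore singular, and we set $t_i=0$. Otherwise let $t_i$ be whichever of $\beta'/\beta$ and $\beta/\beta'$ lies in $(-1,1)$. Applying $W_0^{-1}$ or $W_0^{-T}$ then takes at most two queries. Six queries give $W_0^{-1}UY$ and $W_0^{-1}Ue$, and hence the whole matrix $W_0^{-1}W$. This decides whether $W$ is singular, and each later solve takes at most two queries. The run thus uses at most $n$ queries.

Let $U_0=U_S\oplus I\oplus(-I_3)$ have size $m$. Since $m\ge28ks$, its identity block has size at least $n+3$. We answer the queries while building an isometry $\Pi$ from a growing subspace $V$ into $\mathbb R^m$. Initially $V=\mathbb Re$ and $\Pi e=e$. Suppose that a query asks for $R(U)v$, where $R$ is the corresponding rational function.

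- If $v\notin\Pi V$, adjoin to $V$ the next unused basis vector of the identity block. It is orthogonal to $V$. Map it to the normalized component of $v$ orthogonal to $\Pi V$. In either case, we now have $v=\Pi x$ with $x\in V$.
- If $R(U_0)x\notin V$, adjoin its normalized component orthogonal to $V$. Map this to a unit vector orthogonal to $\Pi V$, chosen by a fixed rule.
- Answer $\Pi R(U_0)x$.

At the end, extend $\Pi$ to an orthogonal matrix. Then $U=\Pi U_0\Pi^T$ satisfies (13) and reproduces all the answers.

Before the next decomposition, each vector of $V$ is $f(U_0)e$ plus a combination of used basis vectors of the identity block. Here $f$ is a real rational function whose poles have order at most $n$ and lie among $t_j$ and $1/t_j$, $j\le i$, with $1/0=\infty$. By induction over the queries, these representations and all the answers depend on $S$ only through the numbers
$$\langle f(U_0)e,g(U_0)e\rangle=\langle f(U_0)g(U_0^{-1})e,e\rangle$$
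for such $f$ and $g$. By partial fractions, $f(z)g(1/z)$ is a linear combination of the derivatives in $t$, of orders $0,\dots,2n$, of $(1-tz)^{-1}$ and $(1-t/z)^{-1}$ at $t_1,\dots,t_i$. By (13) and $U_0^{-1}=U_0^T$, these inner products are the same for $S$ and $\tilde S$. ∎

**Proof of Theorem 3.** We construct two systems that the method cannot distinguish. For $\zeta_i=(1-t_i)/(1+t_i)$ and a constant $c_i>0$, put
$$b_i=\Big(\frac{\zeta-\zeta_i}{\zeta+\zeta_i}\Big)^N,\qquad T_i=\frac{1-b_i}{1+b_i},\qquad \Phi_i(Z)=Z\,\frac{1+c_iT_i/Z}{1+ZT_i/c_i}.\tag{14}$$
Equivalently,
$$\frac{c_i-\Phi_i(Z)}{c_i+\Phi_i(Z)}=b_i\,\frac{c_i-Z}{c_i+Z}.$$
Thus $\Phi_i$ preserves admissibility and raises the degree by $N$. Also, $\Phi_i(Z)=c_i+O((\zeta-\zeta_i)^N)$ for every admissible $Z$.

It follows that all the functions $\Phi_1\circ\dots\circ\Phi_i(Z)$ agree to order $N$ at $\zeta_1,\dots,\zeta_i$. By Lemma 6 and induction, those of degree at most $kN+1$ lead to the same $t_{i+1}$. We set $t_{i+1}=0$ if no further decomposition is requested. We may therefore choose each $c_i$ after seeing $\zeta_i$. The output is then the same for all functions $\Phi_1\circ\dots\circ\Phi_k(Z)$ with $Z$ of degree one.

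*Choice of the constants.* Put $\nu=\ln(2N)$ and $\Lambda=(\nu+28)a_k$, and write $\rho=\ln\zeta$ for $\zeta>0$. Since $N$ is even,
$$0<T_i(\zeta)\le1-b_i(\zeta)\le\exp\big(\nu-|\rho-\ln\zeta_i|\big).\tag{15}$$
We define nested intervals $\Gamma_i$ of lengths $\ell_i$, starting from $\Gamma_0=[-\Lambda,\Lambda]$.

Take an endpoint of $\Gamma_{i-1}$ whose distance from $\ln\zeta_i$ is at least $\ell_{i-1}/2$. For $i=1$, where $\ln\zeta_1=0$, take the left endpoint. Let $x$ denote the distance of $\rho\in\Gamma_{i-1}$ from this endpoint, and put $d_i=\ell_{i-1}/2-\nu$. Let $H_i\subset\Gamma_{i-1}$ be the interval $0\le x\le d_i/2$, and let $c_i$ be the value of $\zeta^3$ at $x=d_i/3$. On $H_i$, (15) gives
$$T_i\max\Big\{\frac{c_i}{\zeta^3},\frac{\zeta^3}{c_i}\Big\}\le\exp\big(x-d_i+|3x-d_i|\big)\le\exp\big(-2\operatorname{dist}(\rho,\partial H_i)\big).\tag{16}$$
Let $\Gamma_i$ be $H_i$ shortened by $1$ at each end. Then $\ell_i=\ell_{i-1}/4-(\nu+4)/2$, and so
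$$\ell_k=\frac2{4^k}\big(\Lambda-(\nu+4)a_k\big)=\frac{48a_k}{4^k}\ge12.$$
In particular, all the intervals are nonempty. They lie in $[-\Lambda,-14]$ for $i\ge1$.

*The two systems.* Let $\ln\xi$ be the midpoint of $\Gamma_k$. For $\gamma\in\{\xi,8\xi\}$, put $Z_{k+1}(\zeta)=\gamma^2\zeta$ and $Z_i=\Phi_i(Z_{i+1})$. The method gives the same output for the two resulting functions $Z_1$.

Let $\zeta\in[\gamma/8,\gamma/2]$. Then $|\rho-\ln\xi|<3$, so $\operatorname{dist}(\rho,\partial H_i)\ge3+(k-i+1)$. Also, $4\le Z_{k+1}/\zeta^3\le64$. If $\frac12\le Z_{i+1}/Z_{k+1}\le2$, then $|\ln(Z_{i+1}/\zeta^3)|<6$, and (14) and (16) give
$$|\ln(Z_i/Z_{i+1})|\le\exp\big(-2(k-i+1)\big).$$
These bounds sum to less than $\ln2$. Downward induction therefore gives
$$\tfrac12\gamma^2\zeta\le Z_1(\zeta)\le2\gamma^2\zeta.$$
Hence $Z_1\ge Z_*$ at $\gamma/8$ and $Z_1\le Z_*$ at $\gamma/2$, so $Z_1=Z_*$ somewhere between these points.

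The two crossing points lie in $[\xi/8,\xi/2]$ and $[\xi,4\xi]$. By Lemma 5, the zeros of the two systems $F_{U,1/2}$ have first coordinates differing by at least $\xi/2$. Both zeros satisfy $\delta\ge1-t\ge\xi/8$.

At the zero of $F_{U,h}$ in $\mathbb B$, we have $\|F_{U,1/2}\|\le\Delta^2/2$. By (9), this zero is within $12\Delta^2/\xi$ of the zero of $F_{U,1/2}$.

Suppose that $\kappa\ge10\exp(\Lambda)$. Then $\varepsilon,\Delta\le\xi/10$, and the zeros of the two systems $F_{U,h}$ are at least $0.26\,\xi>2\varepsilon$ apart. Since $2\eta=1$, the common output fails for one of them. Therefore $\kappa<10\exp(\Lambda)$, and
$$\kappa^{1/a_k}<20\exp(28)\,N\le280\exp(28)\,s.\qquad∎$$

Theorems 1 and 3 prove (5). They also determine the cost of solving the whole Kantorovich class quickly.

**Corollary 1.** *Consider Newton-type methods that reach relative error $\varepsilon$ under (3) with $h=1/2$, in every dimension, and let $\varepsilon\to0$.*

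1. *The least number of decompositions compatible with $(\log(1/\varepsilon))^{O(1)}$ operations is $(\frac12+o(1))\log_2\log_2(1/\varepsilon)$.*
2. *The least total number of operations is $\Theta(\log\log(1/\varepsilon))$.*

**Proof.** Theorem 3 gives $4^k\ge\ln(1/\varepsilon)/\ln(s/c)$. Since $k\le s$, both lower bounds follow. The upper bounds are Theorem 1 with $k=k_0$, and Theorem 2. ∎

Theorem 3 does not cover algorithms that manipulate matrix entries, and for dense systems SSM can profit from this freedom. Take $k=k_0$, form $M$, and reduce it once to Hessenberg form. Each shifted decomposition then costs $O(m^2)$. By Theorem 1, every system satisfying (3) can thus be solved with $O(m^3+m^2\log(1/\varepsilon))$ arithmetic operations and square roots, two Jacobians and $O(\log(1/\varepsilon))$ values of $F$.

## 4. Examples

Both examples are exact calculations with $h=1/2$.

**Example 1.** Let $F(x)=x-\frac12-\frac12x^2$ and $x^{(0)}=0$. The error is $d=1-x$. One iteration of NM, CM4 or M6 multiplies it by $1/2$, $5/16$ or $245/1024$, respectively. Each of these methods therefore needs of order $\log(1/\varepsilon)$ decompositions.

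For SM with the Jacobian frozen at step $i\le j$,
$$d_{j+1}=d_j-\frac{d_j^2}{2d_i},\qquad\text{and hence}\qquad \frac{d_i}{d_{j+1}}\le\frac{d_i}{d_j}+1.\tag{17}$$
Thus $n$ solves with one decomposition divide the error by at most $n+1$. By the arithmetic–geometric mean inequality, $k$ decompositions and $s$ solves leave an error of at least $(1+s/k)^{-k}$. Table 1 compares this with Theorem 1.

**Table 1.** Growth of the worst-case number of operations for $h=1/2$.

| Decompositions | SM (lower bound) | SSM and the optimum, up to a factor $O(\log(1/\varepsilon))$ |
|---|---|---|
| 1 | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| 2 | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/5}$ |
| 3 | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/21}$ |
| 4 | $\varepsilon^{-1/4}$ | $\varepsilon^{-1/85}$ |

**Example 2.** The improvement depends on the norm. We show this with an expansion in trees, an idea used for Newton's method in [20].

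Index the coordinates of $\ell^1$ by ordered binary trees. Write $\bullet$ for the one-vertex tree and $(a,b)$ for the tree with subtrees $a$ and $b$. Define a bilinear product by $e_a\cdot e_b=e_{(a,b)}$. The map
$$F(x)=x-\tfrac12e_\bullet-\tfrac12\,x\cdot x$$
satisfies (3) in $\ell^1$, with $x^{(0)}=0$, $L=1$ and $\eta=1/2$. Its zero has coordinates $\alpha_a=2^{-|a|}$, where $|a|$ counts vertices. These coordinates sum to $1$.

Consider a method that uses no transposes and takes its points, vectors and output from the linear span of earlier answers, as SSM does. Put $R_0=\emptyset$. Among the first $j+1$ operations, let $i\le j$ be the number that precede the latest decomposition. We may assume that the first operation factors $A$. Let $R_{j+1}$ be the smallest set of trees that contains $\bullet$ and all pairs from $R_j$, and is closed under pairing on either side with members of $R_i$.

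The sets $R_j$ increase, and the first $j$ answers are supported in $R_j$. This is immediate for evaluations and products. A solve has the form $\beta x-Y\cdot x-x\cdot Y=v$, with $\beta\ne0$ and $Y$ supported in $R_i$, so the claim follows by induction on the size of a tree.

Let $\tau_j=\sum_{a\in R_j}\alpha_a$. The definition of $R_{j+1}$ gives
$$\tau_{j+1}\le\tfrac12+\tfrac12\tau_j^2+\tau_i(\tau_{j+1}-\tau_j).$$
Thus $d_j=1-\tau_j$ satisfies $d_{j+1}\ge d_j-d_j^2/(2d_i)$. As in (17), the final error is at least $d_s\ge(1+s/k)^{-k}$. For these methods, no argument valid in all Banach spaces can improve the exponent $1/k$.

## 5. Conclusions

Under Kantorovich's conditions in the Euclidean norm, $k$ LU decompositions reduce the remaining work to $\kappa^{3/(4^k-1)}$ operations, up to a factor $O(\log(1/\varepsilon))$. In large dimension, no Newton-type method in the sense of Section 3 has a smaller exponent. The slowdown of Newton's method near $h=1/2$ is also avoidable, since $O(\log\log(1/\varepsilon))$ operations suffice on the whole class.

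The results assume exact arithmetic. Their constants are large and have not been optimized, and we make no claim about practical running times. We leave open the exact logarithmic factor in (5), the corresponding bound for randomized methods, and the exponents for other norms.

## References

1. Shamanskii, V.E. A modification of Newton's method. *Ukr. Math. J.* **1967**, *19*, 118–122.
2. Wang, X.; Li, Y. An efficient sixth-order Newton-type method for solving nonlinear systems. *Algorithms* **2017**, *10*, 45.
3. Cordero, A.; Martínez, E.; Torregrosa, J.R. Iterative methods of order four and five for systems of nonlinear equations. *J. Comput. Appl. Math.* **2009**, *231*, 541–551.
4. Brent, R.P. Some efficient algorithms for solving systems of nonlinear equations. *SIAM J. Numer. Anal.* **1973**, *10*, 327–344.
5. Colbrook, M.J. Adversarial Wronskians: A proof of the Kung–Traub conjecture. arXiv:2610.40660, 2026.
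6. Castro Marín, R.A. Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801, 2026.
7. Kantorovich, L.V.; Akilov, G.P. *Functional Analysis*, 2nd ed.; Pergamon: Oxford, UK, 1982.
8. Gragg, W.B.; Tapia, R.A. Optimal error bounds for the Newton–Kantorovich theorem. *SIAM J. Numer. Anal.* **1974**, *11*, 10–13.
9. Potra, F.A.; Pták, V. *Nondiscrete Induction and Iterative Processes*; Pitman: Boston, MA, USA, 1984.
10. Kelley, C.T. A Shamanskii-like acceleration scheme for nonlinear equations at singular roots. *Math. Comp.* **1986**, *47*, 609–623.
11. Guo, C.-H.; Lancaster, P. Analysis and modification of Newton's method for algebraic Riccati equations. *Math. Comp.* **1998**, *67*, 1089–1105.
12. Monteiro, R.D.C.; Svaiter, B.F. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* **2012**, *22*, 914–935.
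13. Carmon, Y.; Hausler, D.; Jambulapati, A.; Jin, Y.; Sidford, A. Optimal and adaptive Monteiro–Svaiter acceleration. *Adv. Neural Inf. Process. Syst.* **2022**, *35*.
14. Sikorski, K.; Woźniakowski, H. Complexity of fixed points, I. *J. Complexity* **1987**, *3*, 388–405.
15. Kelley, C.T.; Keyes, D.E. Convergence analysis of pseudo-transient continuation. *SIAM J. Numer. Anal.* **1998**, *35*, 508–523.
16. Nemirovsky, A.S. Information-based complexity of linear operator equations. *J. Complexity* **1992**, *8*, 153–175.
17. Garnett, J.B. *Bounded Analytic Functions*; Academic Press: New York, NY, USA, 1981.
18. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
19. Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.
20. Esparza, J.; Kiefer, S.; Luttenberger, M. Newtonian program analysis. *J. ACM* **2010**, *57*, 33.
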